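# Multi-player Bandits with Delayed Feedback on Interference Graphs: A Tight Worst-Case Price of Decentralization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player multi-armed bandits (MP-MAB), players who signal through collisions can nearly match a central coordinator. Recent work extends this conclusion to delayed feedback when all players interfere with one another. We show that it fails when distant players can reuse a channel, and we determine the worst-case loss. We consider $M$ players on an unknown interference graph with independence number $\alpha$ and maximum degree below the number of arms $K$. Players have IDs and a common random seed, and they receive time-stamped rewards and collision indicators. Delays are independent, and each is at most an unknown $d$ with probability at least $1/2$. We give a decentralized algorithm whose regret over $T$ rounds is $\tilde O(M\sqrt{KT}+M^2K^3)+O(dM(1+\log\alpha))$. The delay term is optimal up to a constant in the worst case over graphs, even if the graph and the delay are known, whereas a coordinator's delay term is $\Theta(dM)$. Under the non-uniform exponential time hypothesis, the exponent of $M^2$ is also optimal, even for players with unlimited computing power.

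## 1 Introduction

Multi-player multi-armed bandits model spectrum sharing in cognitive radio networks. In each round, $M$ players choose among $K$ channels, and players who interfere on a channel receive nothing. A basic question is how much is lost without a coordinator. With immediate collision feedback, the loss is small, because deliberate collisions can carry messages [Boursier and Perchet, 2019; Wang et al., 2020; Shi et al., 2021].

Fan et al. [2025] observed that delayed feedback disrupts this mechanism. For sub-Gaussian delays, they designed the algorithm DDSE and bounded its delay cost by a quantity close to the centralized one. In their model every two players interfere, so a message reaches anyone after a single delay.

Larger networks rely on spatial reuse, in which only nearby users interfere. Collisions then carry messages only between neighbors, so with delay $d$, information travels one hop every $d$ rounds. The best channel for a player may nevertheless depend on rewards at the far end of the network. A coordinator waits for one delay, while decentralized players could need one delay per hop. We ask how much regret this waiting must cause.

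### 1.1 Contribution

Let $\alpha$ be the independence number of the interference graph, that is, the largest number of players who can share one channel. The usual MP-MAB model has $\alpha=1$. We show that **decentralization multiplies the worst-case delay term by $\Theta(1+\log\alpha)$**. Table 1 summarizes the bounds.

| Setting | Result | Regret bound |
|---|---|---|
| Centralized lower bound | Theorem 1 | $\Omega(M\sqrt{KT}+dM)$ |
| Centralized upper bound | Corollary 1 | $O(M\sqrt{KTL}+dM+MK^2L^2)$ |
| Decentralized lower bound | Theorems 1, 2 | $\Omega(M\sqrt{KT}+dM(1+\log\alpha))$ |
| Decentralized upper bound | Theorem 3 | $O(M\sqrt{KTL}+dM(1+\log\alpha)+M^2K^3L^3)$ |

*Table 1: Bounds in the model of Section 3, where $d$ bounds the median delay and $L=\Theta(\log(MKT))$. The lower bounds take $K\ge3$ and $T\ge\max\{K,dM\}$. The third row is a worst case over graphs, for $M$ divisible by $2\alpha$ and $K\ge 3M/(2\alpha)$.*

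The logarithmic loss already occurs on a known path or square grid. If the graph is unknown, it occurs even when all players have the same known means.

The upper bound is attained by our algorithm DDC (Delayed Decentralized Clustering). Players optimize within clusters that grow as information arrives. At each scale, a player pays for the logarithmic growth of her neighborhood, and these payments telescope. DDC knows neither the graph nor $d$. It tolerates heavy tails, player-dependent delays and lost feedback. The first two were left open by Fan et al. [2025] on the complete graph.

DDC has a communication cost quadratic in $M$. Theorem 4 shows that, under a standard complexity hypothesis, no algorithm can lower this exponent.

## 2 Related Work

Boursier and Perchet [2024] survey multi-player bandits. For player-dependent means on the complete graph without delay, Shi et al. [2021] obtain regret of order $M\sqrt{KT}$ and $M^2K\log(T)/\Delta$, up to logarithmic factors. Our statistical term has the same orders. Zhou et al. [2013] study interference graphs, with a control channel, immediate feedback, and regret against a fraction of the optimum. We use only delayed collisions and compare with the exact optimum.

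For a single player with stochastic rewards, delay contributes an additive term [Joulani et al., 2013; Lancewicki et al., 2021; Schlisselberg et al., 2025]. Cesa-Bianchi et al. [2016] study bandit agents whose messages spread through a graph, without collisions. Fan et al. [2025] is the closest work combining delay and collisions. We know of no earlier regret bounds for delayed collision feedback on general graphs.

Our problem is also related to the LOCAL model of distributed computing [Linial, 1992]. There, $r$ rounds suffice to approximate a maximum independent set with relative error $O(\log(M)/r)$, and this is tight [Bodlaender et al., 2016; Chang and Li, 2023]. Summing this error over $r$ would give $\log^2M$. We obtain a single logarithm by using the partitions of Călinescu et al. [2005] with the telescoping analysis of Fakcharoenphol et al. [2004]. Our lower bounds use the indistinguishability method of this literature. In particular, Theorem 2(ii) adapts its standard argument on graphs of large girth.

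The algorithm borrows four further ideas: pipelined flooding [Topkis, 1985], synchronizer counters [Awerbuch, 1985], a random threshold on such counters [Varghese and Lynch, 1996], and confidence widths that anticipate future samples [Desautels et al., 2014]. The analysis compares estimation error with suboptimality by induction, in the spirit of Agarwal et al. [2014].

## 3 Preliminaries

There are $M\ge2$ players, $K\ge2$ arms and $T\ge2$ rounds. The players are the vertices of an undirected graph $G$ with maximum degree less than $K$. On the complete graph, this is the usual condition $K\ge M$. Denote by $B(j,r)$ the set of players within distance $r$ of $j$, and by $D$ the largest diameter of a component. Then $D<M$ and $D<2\alpha$. Logarithms are natural unless a base is shown.

In round $t$, player $j$ pulls arm $\pi^j_t$. Her collision indicator $\eta^j_t$ is one if a neighbor pulls the same arm, and zero otherwise. Her reward is $Y^j_t=X_{j,\pi^j_t}(t)(1-\eta^j_t)$. The variables $X_{jk}(t)\in[0,1]$ are independent, with a distribution that depends only on $(j,k)$ and has mean $\mu_{jk}$.

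Player $j$ can use the feedback $(t,\eta^j_t,Y^j_t)$ from round $t+d^j_t$ onward, where $d^j_t\in\{1,2,\dots\}\cup\{\infty\}$. Thus $d^j_t\equiv1$ is the undelayed problem.

**Assumption 1.** The delays are independent of each other, of the rewards, and of the algorithm's randomness. For some $\theta\in(0,1]$ and integer $d\ge1$, we have $\mathbb P(d^j_t\le d)\ge\theta$ for all $j,t$.

Independent delays with means at most $\bar d$ satisfy this with $\theta=1/2$ and $d=\lceil2\bar d\rceil$. Every fixed delay sequence bounded by $d$ satisfies it with $\theta=1$.

In the **decentralized** setting, each player knows her ID, $M,K,T,\theta$, the current round, and a common random seed. She sees only her own feedback. In the **centralized** setting, one coordinator chooses all arms and sees each feedback when its player would.

A *coloring* of $C\subseteq[M]$ gives each member of $C$ an arm, with different arms for neighbors. An *allocation* is a coloring of any subset, viewed as a set of pairs $(j,k)$. By the degree condition, every allocation extends greedily to any larger set of players.

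For an array $v$, write $v(a)=\sum_{(j,k)\in a}v_{jk}$. Let $\mathrm{OPT}=\max_a\mu(a)$ and $g(a)=\mathrm{OPT}-\mu(a)$. If $a_t$ is the allocation of the players who do not collide in round $t$, the expected regret is
$$R_T:=T\cdot\mathrm{OPT}-\mathbb E\sum_{t,j}Y^j_t=\mathbb E\sum_{t=1}^T g(a_t).$$
Let $\Delta$ be the smallest positive gap of a coloring of $[M]$, with $\Delta=\infty$ if there is none. The optimum need not be unique.

## 4 Algorithm

DDC runs in epochs $e=1,2,\dots$. Epoch $e$ has $8M$ communication frames, each followed by $2^e$ exploration rounds. Set
$$n_e=8M2^e,\qquad L=\lceil12\log(2MKT)\rceil,\qquad \omega(x)=\sqrt{\frac{L}{L+x}}.$$
Every draw from the common seed is independent of all earlier draws.

> **Algorithm 1: DDC (player $j$)**
>
> For each epoch $e$:
> 1. Freeze the current statistics in a record.
> 2. Repeat $8M$ times: take part in one frame, then follow the current plan for $2^e$ rounds.
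> 3. Use the final counter $\rho_j$ to choose a cluster $C^j$.
> 4. Maximize (1) on $C^j$ to obtain the plan for epoch $e+1$.

### 4.1 Communication Phase

**Part 1: Exchange a bit.** An exchange lasts $\lceil64K^2L/\theta\rceil$ rounds, during which every player broadcasts one bit. In each round, the seed independently makes each player a listener with probability $1/(4K)$, a sender with probability $1/(4K)$, and idle otherwise. Listeners and senders whose bit is one pull arm 2. Everyone else pulls arm 1.

A *$(j,u)$-round* is one in which $j$ listens and $u$ sends. For every $u\ne j$, player $j$ waits for the first $L$ indicators to arrive from the $(j,u)$-rounds of the exchange, breaking ties by round. She decodes their product. With high probability, it is one exactly when $u$ is a neighbor whose bit is one.

A frame consists of $O(KL)$ exchanges, enough for the message below. It therefore lasts $O(K^3L^2/\theta)$ rounds. Every message starts with a one, so decoding the first frame reveals a player's neighbors.

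**Part 2: Forward records.** At the start of epoch $e$, let $N^e_{jk}$ count the collision-free exploration pulls of arm $k$ by player $j$ whose feedback has arrived. Let $S^e_{jk}$ be their total reward. Define $\hat\mu^e_{jk}$ by rounding
$$\frac{S^e_{jk}+L/2}{N^e_{jk}+L}$$
down to a multiple of $1/(4T)$. The *record* of $j$ contains her ID, her neighbor list, and all pairs $(N^e_{jk},\hat\mu^e_{jk})$.

In each frame, a player broadcasts one record of the current epoch that she holds and has not yet broadcast, if there is one. She chooses the smallest ID. Records and counters from earlier epochs are ignored.

**Part 3: Update the counter.** Each message also contains the sender's counter. Before every frame, player $j$ sets her counter to the largest integer $\rho\le7M$ such that:

- she holds the records of all players in $B(j,\rho)$; and
- every neighbor has reported a counter of at least $\rho-1$ in this epoch, where no report counts as zero.

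She can check the first condition from the neighbor lists. Counters never decrease within an epoch, so the final counters of neighbors differ by at most one. A player who does not yet know her neighbors at the start of an epoch creates no record and keeps her counter at zero.

### 4.2 Exploration Phase

At the end of epoch $e$, the seed provides a uniform $U\in[0,1)$ and a uniformly random ordering of the players. Let $c_r(u)$ be the first player of $B(u,r)$ in this ordering. Player $j$ takes $r_j$ to be the largest number of the form $2^{U+i}$, $i\in\mathbb Z$, that is at most $\rho_j/3$. Her cluster is
$$C^j=\{u:c_{r_j}(u)=c_{r_j}(j)\}.$$
This set contains $j$, lies in $B(j,2r_j)$, and is determined by the records of $B(j,3r_j)$, which she holds. Its other members may choose different clusters.

For a distribution $p$ over colorings of $C=C^j$, let $q_{uk}(p)$ be the probability that $u$ gets arm $k$. Player $j$ maximizes
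$$\sum_{u\in C}\sum_{k\in[K]}\left[q_{uk}(p)\,\hat\mu^e_{uk}+32\int_0^{q_{uk}(p)}\omega\big(N^e_{uk}+\theta n_e x\big)\,dx\right].\tag{1}$$
Ties are broken by a fixed rule depending only on $e$ and the records of $C$.

In each exploration round of epoch $e+1$, she samples a coloring from $p$, using a fresh common uniform variable and the lexicographic order of colorings. She then pulls her own arm in it. Players who chose the same cluster thus sample the same coloring. A player pulls arm 1 instead if the epoch is the first, if $\rho_j=0$, or if her records are inconsistent.

## 5 Theoretical Analysis

We first give lower bounds and then bound the regret of DDC. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. All lower bounds allow common randomness and unlimited computation.

### 5.1 Centralized Lower Bound

**Theorem 1.** *Let $T\ge K\ge3$, and let every delay equal $d$. For every graph with maximum degree below $K$ and every centralized algorithm, there are Bernoulli rewards for which*
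$$R_T=\Omega\big(M\sqrt{KT}+M\min\{d,T\}\big).$$

This benchmark follows from standard arguments, given in Appendix A.

### 5.2 Decentralized Lower Bound

**Theorem 2.** *Let every delay equal a known $d$.*

*(i) Suppose that a known graph $G$ contains $s$ vertex-disjoint shortest paths, each with $m$ vertices. Suppose they can be labeled with $\lfloor K/3\rfloor$ labels so that no edge joins two paths with the same label. Then every decentralized algorithm has, for some means in $\{0,1\}$,*
$$R_T\ge\frac{dsm}{120}\log\min\left\{\frac m{160},\frac Td\right\}.$$

*(ii) Let $K\ge7$, and let all players have the known means $(1,0,\dots,0)$. For infinitely many $M$, every decentralized algorithm that is not given the graph has, on some 6-regular graph,*
$$R_T=\Omega\big(M\min\{T,d\log M\}\big).$$

On a square grid with $K\ge5$, part (i) applies to alternate rows and gives $\Omega(dM\log M)$ for large $M$ and $T\ge d\sqrt M$.

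For a general $\alpha$, place $2\alpha$ cliques of size $\kappa=M/(2\alpha)$ in a row and completely join consecutive cliques. This graph has independence number $\alpha$ and degree below $3\kappa$, and it splits into $\kappa$ shortest paths. For $K\ge3\kappa$, part (i) gives
$$R_T\ge\frac{dM}{120}\log\min\left\{\frac\alpha{80},\frac Td\right\}.\tag{2}$$
The requirement on $K$ is mild, since the degree condition already forces $K\ge M/\alpha$. The proof of Theorem 2 is in Appendix B.

### 5.3 Regret of DDC

**Theorem 3.** *Under Assumption 1, for every graph with maximum degree below $K$ and all reward distributions on $[0,1]$, DDC satisfies*
$$R_T=O\Bigg(\underbrace{\min\left\{M\sqrt{\frac{KTL}\theta},\frac{M^2KL}{\theta\Delta}\right\}}_{\text{term A}}+\underbrace{dM(1+\log\alpha)}_{\text{term B}}+\underbrace{\frac{M^2K^3L^3}\theta}_{\text{term C}}\Bigg).$$

Term A is the cost of estimating the means, and term C is the cost of the frames. Only term B involves $d$, and it contains no factor of $K$, $\log T$ or the diameter. For common means on the complete graph, the gap-dependent bound of Fan et al. [2025] has a better dependence on $T$, since term C grows as $\log^3T$.

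**Corollary 1.** *Under the same assumptions, a centralized algorithm that knows neither $G$ nor $d$ has regret $O(\text{term A}+dM+MK^2L^2/\theta)$.*

Appendix C proves both statements. Together with the lower bounds, they determine the minimax regret when delay dominates.

**Corollary 2.** *Let $2\alpha$ divide $M$, $K\ge3M/(2\alpha)$, $\theta=1/2$ and $dM\le T\le d^{3/2}$. Suppose that $d$ exceeds a suitable fixed polynomial in $M$ and $K$. Over instances of Section 3 with independence number at most $\alpha$, the minimax regret is*
$$\Theta(dM)\ \text{ if centralized},\qquad \Theta\big(dM(1+\log\alpha)\big)\ \text{ if decentralized}.$$

*Proof.* For such $d$, all terms in Theorem 3 and Corollary 1 other than the delay terms are $O(dM)$. The lower bounds follow from Theorem 1 and (2). ∎

### 5.4 Cost of Communication

We use the non-uniform exponential time hypothesis in the following form: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided by circuits of size $2^{o(n)}$.

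**Theorem 4.** *Assume this hypothesis. There are constants $K_0$ and $c>0$ with the following property. For every $\delta\in(0,1)$ and every decentralized algorithm that is not given the graph, there are infinitely many $M$ for which some undelayed instance with $K=K_0$ and $T=\lfloor M^{1-\delta}\rfloor$ has $R_T\ge cMT$.*

On these instances, terms A and B are $\tilde O(M\sqrt T)$. Under the hypothesis, the factor $M^2$ in term C therefore cannot be replaced by a smaller power of $M$. The proof is in Appendix D.

## 6 Conclusion

With delayed feedback and spatial reuse, signaling through collisions does not recover centralized performance. The worst-case delay term grows by a factor $\Theta(1+\log\alpha)$, and DDC attains it without knowing the graph or the delay scale.

Our guarantees concern regret, and solving (1) can take exponential time. We leave open whether the common seed can be removed, whether term C can be reduced on geometric networks, and what the optimal delay term is for each individual graph.

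## Appendix A: Proof of Theorem 1

Fix a coloring of $[M]$ and shift all its arms by one uniform offset modulo $K$. Give each player mean one on her resulting arm and zero elsewhere, so $\mathrm{OPT}=M$. The first $d$ rounds use no feedback, and each has expected reward at most $M/K$. This proves the second term.

For the first term, draw independent uniform arms $k_j$. Give player $j$ mean $1/2+\varepsilon$ on $k_j$ and $1/2$ elsewhere, where $\varepsilon=\sqrt{K/T}/40$. Assign $k_j$ to every player for whom it differs from all her neighbors' special arms, and extend greedily. This shows
$$\mathbb E[\mathrm{OPT}]\ge M/2+\varepsilon M(1-1/K)^{K-1}.$$

Given the other special arms, the coordinator's choices for $j$ can be simulated by an ordinary $K$-armed bandit algorithm. By Auer et al. [2002, Lemma A.1], averaged over $k_j$, the expected fraction of rounds in which $j$ pulls $k_j$ is at most
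$$\frac1K+\frac12\sqrt{-\frac TK\log(1-4\varepsilon^2)}\le\frac1K+\frac1{20}.$$
Since $(1-1/K)^{K-1}-1/K\ge1/10$ for $K\ge3$, the average regret is at least $\varepsilon MT/20$. The larger of the two bounds proves the theorem. ∎

## Appendix B: Proof of Theorem 2

All rewards in this appendix are deterministic. When comparing instances, we fix all of the algorithm's randomness.

**Lemma 1.** *Suppose that two instances agree on the means and neighbor lists of all players in $B(j,r-1)$, where $r\ge1$ is an integer. Then $j$ has the same action, indicator and reward in both instances in every round $t\le rd$.*

*Proof.* Actions in the first $d$ rounds use no feedback, which proves the case $r=1$. For $r+1$, apply the case $r$ to $j$ and her neighbors. Their feedback from rounds up to $rd$ agrees, so their actions agree through round $(r+1)d$. These actions determine the indicator and reward of $j$. ∎

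**Proof of (i).** Reserve three arms for each label, and give all players outside the paths zero means. Treat the paths independently as follows.

Write a path as $v_1,\dots,v_m$ and identify its three arms with $\mathbb Z_3$. Draw independent fair bits $\xi_1,\dots,\xi_m$, and set $z_i=\xi_1+\dots+\xi_i \bmod 3$, with $z_0=0$. Player $v_i$ has mean one on arms $z_{i-1}$ and $z_i$, and zero elsewhere.

Call the player–arm pairs of mean one *slots*. Player $v_i$ has $1+\xi_i$ slots. List all $n$ slots of the path by player, placing $(v_i,z_{i-1})$ before $(v_i,z_i)$ when they differ.

Two slots are incompatible exactly when they are consecutive in this list. Indeed, consecutive slots either belong to one player or give the same arm to neighbors. Conversely, a shortest path has no chords, and $v_i$ and $v_{i+1}$ share only the good arm $z_i$, because $z_i-1\ne z_i+1$ in $\mathbb Z_3$.

Slots on different paths are compatible. Hence $\mathrm{OPT}$ is at least the sum of $n/2$ over the paths.

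Fix a round, and let $J$ be the set of slots of one path that earn a reward. A *hole* is a consecutive pair of slots both outside $J$. No two slots of $J$ are consecutive, so $J$ meets at least $2|J|-2$ of the $n-1$ consecutive pairs. Therefore
$$\frac n2-|J|\ge\frac{\#\text{holes}-1}{2}.\tag{3}$$

Suppose the round lies in $((r-1)d,rd]$, where $r\le m/160$. The path contains at least $\lfloor m/(5r)\rfloor$ disjoint blocks of $2r+3$ consecutive players. In one block, fix all bits except those of the three middle players, and compare their values $000$ and $111$.

This change affects only the means of the three middle players. They are at distance at least $r$ in $G$ from both end players of the block. By Lemma 1, the first and last slots of the block have the same membership in $J$ in both instances.

If a block has no hole, membership in $J$ alternates along it. The memberships of its end slots then determine the parity of its number of slots. These numbers differ by three in the two instances, so at least one instance has a hole in the block. Thus every block contains a hole with probability at least $1/8$.

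By (3), the path contributes expected regret at least
$$\frac12\left(\frac m{40r}-\frac98\right)\ge\frac m{120r}$$
in this round. Sum over the $s$ paths, the $d$ rounds for each $r$, and all $r\le\min\{m/160,T/d\}$. Since $\sum_{1\le r\le x}1/r\ge\log x$, the claimed bound holds on average, and hence for some instance. ∎

**Proof of (ii).** For every prime $q\equiv1\pmod{20}$, Lubotzky et al. [1988] construct a 6-regular graph $H$ on $q(q^2-1)/2$ vertices, with girth at least $2\log_5q$ and least eigenvalue at least $-2\sqrt5$. By Hoffman's bound, an independent set contains at most a fraction $2\sqrt5/(6+2\sqrt5)<0.43$ of its vertices.

Take the players to be $V(H)\times\mathbb Z_2$. Draw independent fair bits $\zeta_v$. For $b\in\{0,1\}$, let $G_b$ join $(u,i)$ to $(v,i+\sigma_{uv})$ for every edge $uv$ of $H$, where
$$\sigma_{uv}=b+\zeta_u+\zeta_v\pmod2.$$
The graph $G_0$ consists of two copies of $H$, so its reward is at most $0.43M$ in every round. The graph $G_1$ is bipartite, so its optimum is at least $M/2$.

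Let $r=\Omega(\log M)$ be the largest integer with $2r$ below the girth. By Lemma 1, the rewards of $(v,i)$ through round $rd$ depend on $\sigma$ only through the edges with an endpoint within distance $r-1$ of $v$. These edges form a tree. On a tree, the values $\sigma_{uv}$ are independent fair bits for either value of $b$.

The expected reward in $G_1$ is therefore also at most $0.43M$ in each of these rounds. Its average regret is at least $0.07M\min\{T,rd\}$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

Let $\bar e$ be the last epoch that starts by round $T$. Then $\bar e=O(L)$, and $n_e\le T$ for $e<\bar e$. Let $e_0$ be the least $e\ge2$ with $n_e\ge36d$, so $n_{e_0}=O(d+M)$. Sums over epochs run over $e_0\le e<\bar e$.

For the clusters chosen at the end of epoch $e$, define the boundary
$$\partial_e=\{j:C^u\ne C^j\text{ for some neighbor }u\},\qquad b_e=|\partial_e|.$$
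The other players are *interior*. If decoding has been correct, an interior player samples the same coloring as all her neighbors. She therefore never collides in the exploration rounds of epoch $e+1$.

Let $q^e_{jk}$ be the probability that $j$ pulls $k$ in one of those rounds, and put
$$x^e_{jk}=\theta n_eq^e_{jk},\qquad w^e_{jk}=\omega(N^e_{jk}),\qquad \tilde w^e_{jk}=\omega(N^e_{jk}+x^e_{jk}).$$

### C.1 The Good Event

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/(MT)$ on which:*

*(a) every completed exchange is decoded correctly within $d$ rounds of its last round;*

*(b) $|\hat\mu^e_{jk}-\mu_{jk}|\le w^e_{jk}$ for all $j,k$ and $e\le\bar e$;*

*(c) $N^{e+2}_{jk}-N^e_{jk}\ge x^e_{jk}/2-L$ for all $k$, all $e_0\le e\le\bar e-2$, and all $j\notin\partial_e$.*

*Moreover, (a) holds on an event $\mathcal E_1\supseteq\mathcal E$ determined by the roles and delays alone.*

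*Proof.* We use the following Chernoff bound: a sum of independent indicators with mean at least $x$ is below $x/2-L$ with probability at most $\exp(-L)$.

(a) In one exchange, the expected number of $(j,u)$-rounds with $d^j_t\le d$ is at least $4L$. There are therefore at least $L$ of them, except with probability $\exp(-L)$.

Condition on the delays and on the roles of $j$ and $u$. In each of the $L$ rounds used for decoding, all neighbors of $j$ other than $u$ are idle with probability at least $1/2$, independently. This happens at least once, except with probability $2^{-L}$.

Let $\mathcal E_1$ be the event that both properties hold for all exchanges and pairs. If $u$ is a neighbor sending one, all $L$ indicators are one. Otherwise, a round in which the other neighbors are idle has indicator zero.

(b) Condition on the delays and the seed. Whether round $t$ is counted in $N^e_{jk}$ is determined before the rewards of round $t$ are drawn. The counted rewards thus form an initial segment of an i.i.d. sequence. Hoeffding's inequality and a union bound over its length give $|S-N\mu|\le\sqrt{NL}/2$, except with probability $2T\exp(-L/2)$.

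The estimation error before rounding is then at most
$$\frac{\sqrt{NL}+L}{2(N+L)}\le\frac{\omega(N)}{\sqrt2}.$$
Rounding adds at most $1/(4T)\le\omega(N)/4$.

(c) Condition on the history at the start of epoch $e+1$, with correct decoding so far. Each of its first $n_e$ exploration rounds independently gives $j$ a sample of arm $k$ with delay at most $d$, with probability at least $\theta q^e_{jk}$. At least $n_e\ge d$ further rounds precede epoch $e+2$, so these samples arrive in time. Apply the Chernoff bound.

The total failure probability is at most $5M^2KT^2\exp(-L/2)\le1/(MT)$. ∎

On $\mathcal E_1$, every player knows her neighbors before epoch $e_0$, because at least $n_{e_0-1}\ge d$ rounds follow the first frame.

### C.2 Progress of the Counters

**Lemma 3.** *On $\mathcal E_1$, every final counter in an epoch $e_0\le e<\bar e$ satisfies*
$$\rho_j\ge\min\{7M,\ n_e/(3d)\}\ge12.$$

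*Proof.* Let $h=\lceil d/2^e\rceil$. A message sent in frame $f$ is decoded before frame $f+h$. All frame indices below are at most $8M$.

Fix a path $u=v_0,v_1,\dots$. We claim that, by the end of frame $ih+s$, player $v_i$ has broadcast either the record of $u$ or at least $s$ records.

Use induction on $i$, and within it on $s$. The case $s=0$ is trivial. Suppose neither alternative holds just before frame $ih+s$. Then $v_i$ has broadcast exactly $s-1$ records. If $i=0$, she still holds her own unsent record. If $i>0$, the claim for $v_{i-1}$ shows that she holds the record of $u$ or at least $s$ records. In every case she has an unsent record and broadcasts one, which proves the claim.

There are only $M$ records. Taking $s=M$, each player $j$ holds all records of $B(j,\ell)$ before frame $M+\ell h$. By induction on $\ell\le 7M/h$, every counter sent in that frame is at least $\ell$. Hence $\rho_j\ge\lfloor7M/h\rfloor$.

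If $h=1$, this is $7M$. Otherwise $h\le2d/2^e$, and $n_e\ge36d$ gives
$$\rho_j\ge\frac{7n_e}{16d}-1\ge\frac{n_e}{3d}.\qquad∎$$

### C.3 Total Size of the Boundaries

**Lemma 4.** $\ \mathbb E\big[\mathbf 1_{\mathcal E_1}\sum_en_eb_e\big]=O(dM(1+\log\alpha))$.

*Proof.* Condition on roles and delays in $\mathcal E_1$. These determine all counters and are independent of the variables used for clustering. Fix a player $j$ and put $f(r)=\log|B(j,r)|$. Consider an epoch in which her final counter is $\rho\ge12$.

If $\rho>6D$, then $j$ and all her neighbors have radii greater than $(\rho-1)/6\ge D$. They all choose their entire component, so $j$ is interior.

In general, $j$ is interior unless one of two events occurs.

*First event: a neighbor has a different radius.* Neighboring counters differ by at most one, so some number $2^{U+i}$ must lie in $((\rho-1)/3,(\rho+1)/3]$. This has probability at most $\log_2\frac{\rho+1}{\rho-1}\le4/\rho$.

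*Second event: the first player of $B(j,r_j+1)$ lies outside $B(j,r_j-1)$.* If this does not occur, then $c_{r_j}(u)=c_{r_j}(j)$ for every neighbor $u$. Given $r_j=r$, it has probability
$$1-\frac{|B(j,r-1)|}{|B(j,r+1)|}\le f(r+1)-f(r-1).$$
The density of $r_j$ on $(\rho/6,\rho/3]$ is $1/(r\log2)\le9/\rho$. Integrating and using the monotonicity of $f$, the second event has probability at most
$$\frac{18}\rho\big[f(\rho/3+1)-f(\rho/6-1)\big]\le\frac{18}\rho\big[f(\rho/2)-f(\rho/12)\big].$$

Group the epochs with $\rho\le6D$ by the integer $i\ge0$ for which $12\cdot2^i\le\rho<24\cdot2^i$. Only groups with $2^i\le D/2<\alpha$ occur. In group $i$,
$$\mathbb P(j\in\partial_e)\le2^{1-i}\big[1+f(2^{i+4})-f(2^i)\big].$$
Since $\rho<7M$, Lemma 3 gives $n_e\le3d\rho\le72d2^i$. The lengths $n_e$ double, so their sum over the group is at most $144d2^i$. The sum over groups now telescopes:
$$\begin{aligned}\sum_en_e\,\mathbb P(j\in\partial_e)&\le288d\sum_{i\ge0:\,2^i\le\alpha}\big[1+f(2^{i+4})-f(2^i)\big]\\&\le288d\left[1+\log_2\alpha+4\log\frac M{|B(j,1)|}\right].\end{aligned}$$

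Finally, the players who precede all their neighbors in a random ordering form an independent set. This gives the Caro–Wei inequality $\sum_j1/|B(j,1)|\le\alpha$. By Jensen's inequality,
$$\sum_j\log\frac M{|B(j,1)|}\le M\log\alpha.$$
Summing over $j$ proves the lemma. ∎

### C.4 Learning with Changing Clusters

Work on $\mathcal E$. Fix an epoch $e$, and omit its index where possible. Let $y$ be the random allocation played by the interior players in one exploration round of epoch $e+1$, and let $\mathbb E_y$ average over that round's sampling. For an allocation $a$, let $a^\circ$ be its restriction to interior players. Define the index $I=\hat\mu+32\tilde w$, whose entries lie in $[0,33]$.

The next lemma applies even when only part of a cluster follows its plan.

**Lemma 5.** *For every allocation $a$ and every possible $y$, we have $I(a^\circ)\le I(y)+33b$.*

*Proof.* Fix a chosen cluster $C$, and let $W=\{j:C^j=C\}\subseteq C$. Let $I^C$ be the gradient of (1) with respect to the marginals, at the maximizer for $C$. It is nonnegative and agrees with $I$ on the players of $W$.

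The sampled coloring $\chi$ maximizes $I^C$ among colorings of $C$. Otherwise, moving a little probability from $\chi$ to a better coloring would increase (1).

An interior player of $W$ has all her neighbors in $W$. Thus $a^\circ|_W$ and $\chi|_{C\setminus W}$ together form an allocation. Extend it to a coloring $\chi'$ of $C$. In the inequality $I^C(\chi')\le I^C(\chi)$, the terms outside $W$ cancel, leaving
$$I(a^\circ|_W)\le I(\chi|_W)\le I(y|_W)+33|W\cap\partial|.$$
The sets $W$ partition the players, so summing proves the lemma. ∎

Define
$$Z_e=\max_a\{w^e(a)-g(a)/2\},\qquad \varepsilon_e=M\sqrt{\frac{KL}{\theta n_e}},\qquad V_e=\max\{Z_e-6\varepsilon_e,\,0\}.$$
Note that $0\le Z_e\le M$. By Cauchy–Schwarz,
$$\mathbb E_y\tilde w(y)\le\sqrt{\frac L{\theta n_e}}\sum_{j,k}\sqrt{q_{jk}}\le\varepsilon_e.\tag{4}$$

**Lemma 6.** *On $\mathcal E$, every possible $y$ satisfies*
$$g(y)\le4V_e+68b_e+24\varepsilon_e+64\tilde w^e(y).\tag{5}$$
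*Moreover,*
$$\sum_en_eV_e\le6Mn_{e_0}+32\sum_en_eb_e.\tag{6}$$

*Proof.* Lemma 2(b) gives $\hat\mu(a^\circ)\ge\mu(a)-b-w(a)$ and $\hat\mu(y)\le\mu(y)+w(y)$. Substitute these into Lemma 5, and use $w(\cdot)\le g(\cdot)/2+Z_e$ for both $a$ and $y$. The result is
$$\tfrac12g(y)+32\tilde w(a^\circ)\le\tfrac32g(a)+2Z_e+32\tilde w(y)+34b_e.\tag{7}$$
Taking $a$ optimal and using $Z_e\le V_e+6\varepsilon_e$ proves (5).

Now let $e\le\bar e-2$. For an interior player, Lemma 2(c) gives
$$L+N^{e+2}\ge\max\{L+N^e,\ N^e+x^e/2\}\ge(L+N^e+x^e)/4.$$
Hence $w^{e+2}(a)\le2\tilde w^e(a^\circ)+b_e$. Average (7) over $y$, apply (4), and drop $g(y)\ge0$ to obtain
$$w^{e+2}(a)\le\tfrac3{32}g(a)+Z_e/8+2\varepsilon_e+4b_e.$$
Thus $Z_{e+2}\le Z_e/8+2\varepsilon_e+4b_e$. Since $\varepsilon_{e+2}=\varepsilon_e/2$, it follows that $V_{e+2}\le V_e/8+4b_e$. Multiplying by $n_{e+2}=4n_e$ gives
$$n_{e+2}V_{e+2}\le\tfrac12n_eV_e+16n_eb_e.$$
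Summing, with $V_e\le M$ for the first two epochs, proves (6). ∎

### C.5 Completing the Proofs

Each round costs at most $M$. There are $O(ML)$ frames of length $O(K^3L^2/\theta)$, which gives term C. The exploration rounds through epoch $e_0$ cost at most $2Mn_{e_0}=O(dM+M^2)$.

For each later exploration round, take the conditional expected regret given the history at the start of its epoch. Outside $\mathcal E$, these quantities sum to at most $MT$, which contributes at most one in expectation. On $\mathcal E$, they sum to at most
$$Q:=2\sum_en_e\,\mathbb E_yg(y),$$
because the collision-free allocation contains $y$. By (6) and Lemma 4,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_en_e(V_e+b_e)\Big]=O\big(dM(1+\log\alpha)+M^2\big).\tag{8}$$

**Gap-free bound.** By (4) and (5),
$$\mathbb E_yg(y)\le4V_e+68b_e+88\varepsilon_e.\tag{9}$$
The geometric sum $\sum_en_e\varepsilon_e$ is $O(M\sqrt{KTL/\theta})$. Together with (8), this gives the first alternative in term A.

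**Gap-dependent bound.** If $g(y)<\Delta$, every extension of $y$ to a coloring of $[M]$ is optimal, so $g(y)\le b_e$. This settles the case $\Delta=\infty$. Assume now that $\Delta$ is finite.

For epochs with $\varepsilon_e>\Delta/96$, use (9). Since $n_e\varepsilon_e=M^2KL/(\theta\varepsilon_e)$, the sum of $n_e\varepsilon_e$ over these epochs is $O(M^2KL/(\theta\Delta))$.

For the remaining epochs, put $\tau=\Delta/(256M)$ and $\bar w=\tilde w\,\mathbf 1\{\tilde w>\tau\}$ entrywise. In (5), the term $24\varepsilon_e$ and the entries of $\tilde w$ that are at most $\tau$ together contribute at most $\Delta/2$. Considering the cases $g(y)\ge\Delta$ and $g(y)<\Delta$ gives
$$g(y)\le8V_e+136b_e+128\bar w^e(y).$$
The first two terms are covered by (8). The last contributes to $Q$ at most
$$\frac{256}\theta\sum_{j,k}\ \sum_{e:\,j\notin\partial_e}x^e_{jk}\bar w^e_{jk}.\tag{10}$$

Fix $(j,k)$. Epochs with $x^e\le4L$ contribute $O(L^2)$ to the inner sum. Split the other epochs by parity. List one class as $e_1<e_2<\cdots$, and set $s_i=\sum_{l\le i}x^{e_l}$.

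By Lemma 2(c), $N^{e_i}\ge s_{i-1}/4$, so $\tilde w^{e_i}\le2\sqrt{L/s_i}$. In particular, $\bar w^{e_i}>0$ requires $s_i<4L/\tau^2$. The class therefore contributes at most
$$2\sqrt L\sum_{i:\,s_i<4L/\tau^2}\frac{s_i-s_{i-1}}{\sqrt{s_i}}\le\frac{8L}\tau.$$
Hence (10) is $O(M^2KL/(\theta\Delta)+MKL^2/\theta)$. This proves Theorem 3. ∎

**Proof of Corollary 1.** The coordinator runs one exchange with all bits equal to one, at cost $O(MK^2L/\theta)$. On $\mathcal E_1$, it learns $G$ within $d$ further rounds. It runs epochs of $n_e=2^e$ exploration rounds without frames, and uses the single cluster $[M]$ once $G$ is known.

Now $b_e=0$ for $e\ge e_0$, and $n_{e_0}=O(d)$. Lemmas 2, 5 and 6 and the calculation above apply unchanged, with $O(dM)$ on the right of (8). ∎

## Appendix D: Proof of Theorem 4

We use the quasi-linear PCP theorem [Dinur, 2007], followed by the linear-size reduction to bounded-degree independent set [Papadimitriou and Yannakakis, 1991]. They give constants $K_0,\epsilon>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to pairs $(G,s)$ such that:

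- $G$ has $M\le n(\log n)^{O(1)}$ vertices and maximum degree below $K_0$;
- $\alpha(G)\ge s$ if the formula is satisfiable;
- $\alpha(G)\le s-\epsilon M$ otherwise.

Give all players the deterministic rewards $(1,0,\dots,0)$, so $\mathrm{OPT}=\alpha(G)$. Set $c=\epsilon/2$. Suppose that $R_T\le cMT$ for all large $M$ and all graphs of degree below $K_0$, where $T=\lfloor M^{1-\delta}\rfloor$.

Let $A$ be the total reward divided by $T$. Always $A\le\alpha(G)$. By Markov's inequality, $A>\alpha(G)-\epsilon M$ with probability at least $1/2$. There are fewer than $2^{M^2}$ graphs on $[M]$. A union bound therefore gives a fixed list of $M^2$ outcomes of the algorithm's randomness such that, on every admissible graph, at least one achieves this inequality.

With the randomness fixed, each action of a player is a function of her earlier collision indicators. However hard it is to compute, this function has fewer than $T$ input bits, so it has a circuit of size $2^{O(T)}$. All $M^2$ executions can thus be simulated by a circuit of size $\mathrm{poly}(M)2^{O(T)}$ that takes $G$ as input.

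The formula is satisfiable exactly when some execution has $A>s-\epsilon M$. Include one such circuit for each possible $M$, and handle bounded $M$ directly. Since $T\le(n(\log n)^{O(1)})^{1-\delta}=o(n)$, this decides satisfiability with circuits of size $2^{o(n)}$, a contradiction. ∎
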